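# Sharp limits of a self-adaptive step-size rule on separable logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm GDA of Thang and Hai accepts every gradient step and multiplies the step-size by $\kappa<1$ whenever a sufficient decrease test fails. Its known rate on convex problems is $O(1/k)$. We study how far a large initial step-size $\lambda_0$ can improve this rate for unregularized logistic regression, started at the origin, on $N$ points of the unit ball that are separable with margin $\gamma$. There is a threshold at $1-\kappa\asymp\gamma^2/N$. If $1-\kappa\ge C_0\gamma^2/N$, $N\ge6$ and $\gamma$ is below an absolute constant, one data set in $\mathbb R^5$ keeps the loss above $c/(k+1)$ for all $k$ and all $\lambda_0$. If $1-\kappa\le\gamma^2/(8N)$, the best loss decreases linearly, uniformly over the data, down to $O(\lambda_0^{-1/N})$. Even then, most of the initial step-size can be lost: for $N\ge4$ and $\gamma\le1/(5N)$, the worst-case final step-size is $\exp\big(\Theta((\ln\lambda_0)^{1/(N-2)!})\big)$ as $\lambda_0\to\infty$. Here $C_0$ is absolute, and the other constants depend on $N$, $\gamma$ and the two parameters of the rule.

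**Keywords** self-adaptive step-sizes · gradient descent · logistic regression · lower bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q32

## 1 Introduction

The speed of a gradient method depends heavily on its step-size. A line-search finds a good value at the price of extra evaluations, while a value computed from the Lipschitz constant is often too cautious. A third option is to start with a large step-size, never reject a step, and shrink the step-size after each unsatisfactory one.

A rule of this type was proposed by Konnov ([6], 2018). Thang and Hai ([9], 2022) developed it into Algorithm GDA for quasiconvex problems on unbounded sets. They proved the rate $O(1/k)$ for unconstrained convex problems that have a solution. They also reported that GDA beats Nesterov's method on regularized logistic regression. This suggests that a better rate might hold for the logistic loss.

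For separable data, large *constant* step-sizes do give better rates. Wu et al. ([13], 2024) obtained $\widetilde O(1/k^2)$, and Tyurin ([10], 2025) related the large-step limit to the perceptron. Crawshaw and Liu ([2], 2026) in the plane, and Musat and Boumal ([7], 2026) in all dimensions, showed that a fixed number of sufficiently large steps reaches any accuracy. Gong and Li ([4], 2026) and Wen et al. ([12], 2026) bounded the duration of the initial unstable phase. Exponentially fast convergence is known for increasing step-sizes [1, 5] and for the Armijo line-search [11]. These results do not cover GDA, in which the unstable phase uses up the step-size.

In this paper, we determine when a large step-size survives in GDA, and how much of it survives. We consider the unregularized loss, the starting point $0$, and $N$ points of the unit ball with margin $\gamma$.

- If $1-\kappa\le\gamma^2/(8N)$, the best loss decreases linearly down to $O(\lambda_0^{-1/N})$. For large $\lambda_0$, the final step-size satisfies $\ln\lambda_\infty\ge c(\ln\lambda_0)^{1/(N-2)!}$ (Theorem 1).
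- The condition on $\kappa$ is necessary up to an absolute factor, for $N\ge6$ and small $\gamma$. Beyond it, no choice of $\lambda_0$ improves on $1/k$ (Theorem 2).
- The exponent $1/(N-2)!$ is optimal for $N\ge4$ and $\gamma\le1/(5N)$ (Theorem 3).

Several ingredients have precedents. Lemma 3 adapts Novikoff's perceptron argument [8], and Example 1 uses the perceptron limit of [10]. That geometrically shrinking steps may stall is classical for subgradient methods [3]. For a constant step-size, our counting arguments become estimates of the unstable phase, which is the subject of [2, 4, 12], and we claim no novelty for that case. The threshold and the factorial exponent come from the feedback between failed tests and the step-size.

Section 2 states the problem. Section 3 recalls the algorithm and proves the guarantees, and Section 4 constructs the matching examples. Section 5 draws consequences for training, and Section 6 concludes.

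## 2 Preliminaries

Let $N\ge2$ and $\gamma\in(0,1]$. Denote by $\mathcal D(N,\gamma)$ the class of families $a_1,\dots,a_N$ in a Euclidean space of any dimension such that $\|a_i\|\le1$ and $\langle a_i,v\rangle\ge\gamma$ for all $i$ and some unit vector $v$. Labels are absorbed into the $a_i$, and repetitions are allowed. We minimize
$$
f(x)=\frac1N\sum_{i=1}^N\varphi(\langle a_i,x\rangle),\qquad \varphi(t)=\ln(1+e^{-t}).
$$
The infimum is $0$ and is not attained. We call $\langle a_i,x\rangle$ the *margin* of $a_i$ at $x$, and put
$$
\psi(t)=-\varphi'(t)=\frac1{1+e^t},\qquad G(x)=\frac1N\sum_{i=1}^N\psi(\langle a_i,x\rangle).
$$

**Proposition 1.** *The following hold.*

1. $\gamma G\le\|\nabla f\|\le G\le\min\{1,f\}$.
2. $0\preceq\nabla^2f\preceq\min\{1/4,G\}I$, *and* $G(y)\le e^{\|y-x\|}G(x)$.
3. $e^{-t}/2\le\psi(t)\le\varphi(t)\le e^{-t}$ *for* $t\ge0$. *Hence $f\le2G$ wherever all margins are nonnegative.*

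*Proof.* We have $\langle-\nabla f,v\rangle\ge\gamma G$. The rest follows from the definitions, $\varphi=-\ln(1-\psi)$, $\varphi''=\psi(1-\psi)$ and $|(\ln\psi)'|\le1$. □

**Lemma 1.** *Let $\beta,S_*>0$ and $Q\ge1$. Let $Y\subset\mathbb R$ be a finite set with gaps at least $\beta/2$ and diameter at most $M$. Suppose that, for each $y\in Y$, the differences $y-y'\ge S_*$ with $y'\in Y$ can be covered by $j$ intervals of the form $[u,Qu]$. Then $|Y|\le C\ln^j(2+M)$, where $C$ depends only on $\beta,S_*,Q,j$.*

*Proof.* Let $y_0=\min Y$. At most $1+2S_*/\beta$ points satisfy $y-y_0<S_*$, which settles $j=0$.

For $j\ge1$, split the other points into $O(\ln(2+M))$ groups of the form $r\le y-y_0<(1+1/Q)r$. Differences within a group are less than $r/Q$. The interval covering $y-y_0$ lies in $[r/Q,\infty)$, so it covers none of them. Each group therefore satisfies the hypothesis with $j-1$, and induction applies. □

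## 3 Main results

**Algorithm 1** (Algorithm GDA [9], without constraints)

**Step 0.** Take $x^0=0$, $\lambda_0>0$ and $\sigma,\kappa\in(0,1)$.

**Step 1.** For $k=0,1,\dots$, put $x^{k+1}=x^k-\lambda_k\nabla f(x^k)$. If the *test*
$$
f(x^{k+1})\le f(x^k)-\sigma\lambda_k\|\nabla f(x^k)\|^2
$$
passes, put $\lambda_{k+1}=\lambda_k$. Otherwise put $\lambda_{k+1}=\kappa\lambda_k$.

From now on, $c$ and $C$ denote positive constants that depend only on $N,\gamma,\sigma,\kappa$ and may change from line to line. Set $\beta=(1-\sigma)/2$, $R=\lceil8N/\gamma^2\rceil$ and
$$
m_{k,i}=\langle a_i,x^k\rangle,\qquad b_{k,i}=\frac{\lambda_k}N\psi(m_{k,i}),\qquad B_k=\sum_ib_{k,i}=\lambda_kG(x^k),\qquad S(s,t)=\sum_{s\le k<t}B_k.
$$
Since $x^{k+1}-x^k=\sum_ib_{k,i}a_i$, we have
$$
\gamma S(s,t)\le\|x^t-x^s\|\le S(s,t).\tag{1}
$$
An index $k$ is *clean* if $m_{k,i}\ge0$ for all $i$. The index $0$ is clean, and $B_0=\lambda_0/2$.

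**Lemma 2.**

1. *If $\lambda_kf(x^k)\le\beta$, then this inequality holds and the test passes at every iteration from $k$ on.*
2. *If $k$ is clean and the test passes at $k$, then $B_k\le2/(\sigma\gamma^2)$.*
3. *The step-size is eventually equal to a constant $\lambda_\infty>0$, and*
$$
\frac1{\lambda_\infty}\le\liminf_{k\to\infty}kf(x^k)\le\limsup_{k\to\infty}kf(x^k)\le\frac1{\sigma\gamma^2\lambda_\infty}.\tag{2}
$$

*Proof.* 1. Here $B_k\le\beta\le1/2$, so $\nabla^2f\preceq2G(x^k)I$ on $[x^k,x^{k+1}]$. Thus $f(x^{k+1})\le f(x^k)-(1-B_k)\lambda_k\|\nabla f(x^k)\|^2$. The test passes, and the hypothesis holds at $k+1$.

2. The test gives $\sigma\lambda_k\gamma^2G(x^k)^2\le f(x^k)\le2G(x^k)$.

3. Since $\nabla^2f\preceq I/4$, the test passes whenever $\lambda_k\le8(1-\sigma)$. So it fails finitely often. For large $k$, the test and convexity give
$$
\sigma\gamma^2\lambda_\infty G(x^k)^2\le f(x^k)-f(x^{k+1})\le\lambda_\infty f(x^k)^2.
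$$
Hence $G(x^k)\to0$ and all margins tend to $+\infty$. It follows that $f(x^k)\to0$ and $G(x^k)/f(x^k)\to1$. Divide by $f(x^k)f(x^{k+1})=(1+o(1))f(x^k)^2$ and sum. □

Thus the rate $O(1/k)$ of [9] remains valid here, and its asymptotic constant is governed by $\lambda_\infty$.

**Lemma 3.** *Let $1-\kappa\le\gamma^2/(8N)$. If $s$ is clean and $\lambda_s\ge2N$, then one of $s+1,\dots,s+R$ is clean.*

*Proof.* Suppose not, and put $S=S(s,s+R+1)$. For $s<k\le s+R$, we have $B_k\ge\lambda_k/(2N)$. Using $m_{s,i}\ge0$ and $t\psi(t)\le1/2$, we get
$$
2\langle x^{k+1}-x^k,x^k-x^s\rangle\le2\sum_ib_{k,i}m_{k,i}\le\lambda_k\le2NB_k\le\lambda_sB_k.
$$
Also $\|x^{k+1}-x^k\|^2\le B_k^2\le\lambda_sB_k$ for $k\ge s$. Summing the increments of $\|x^k-x^s\|^2$ and using (1) gives $S\le2\lambda_s/\gamma^2$.

On the other hand, put $w=N/\gamma^2\ge1$. Then
$$
S\ge\frac{\lambda_s}{2N}\sum_{j=1}^R\Big(1-\frac1{8w}\Big)^j\ge\frac{\lambda_s}{2N}(8w-1)(1-e^{-1})>\frac{2\lambda_s}{\gamma^2},
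$$
a contradiction. □

Let $\mathcal T$ be the set of clean indices $k$ with $\lambda_k\ge2N$ and $\lambda_kf(x^k)>\beta$. By Lemma 2, it is a finite initial segment of the clean indices. It contains $0$ if $\lambda_0\ge2N$, and $B_k>\beta/2$ for $k\in\mathcal T$.

Put $h_t=\min_im_{t,i}$ and $d_{t,i}=m_{t,i}-h_t$. The next lemma shows that, seen from $x^t$, the earlier clean iterates lie at only a few distance scales.

**Lemma 4.** *There is $S_*=S_*(N,\gamma,\sigma)$ with the following property. If $s<t$ belong to $\mathcal T$ and $S=S(s,t)\ge S_*$, then $\gamma^2S/4\le d_{t,i}\le3S$ for some $i$.*

*Proof.* Suppose that $S\ge1$ and no such $i$ exists. By (1),
$$
\gamma^2S^2\le\|x^t-x^s\|^2=\sum_{s\le k<t}\sum_ib_{k,i}(m_{t,i}-m_{s,i}).\tag{3}
$$
Each margin varies by at most $S$ during $[s,t]$. If $d_{t,i}>3S$, then for $s\le k<t$,
$$
b_{k,i}\le\frac{\lambda_k}Ne^{-h_t-2S},\qquad B_k\ge\frac{\lambda_k}N\psi(h_t+S)\ge\frac{\lambda_k}{2N}e^{-h_t-S}.
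$$
Such indices $i$ contribute at most $2Ne^{-S}S^2$ to (3).

Next, $S\ge B_s\ge\lambda_se^{-h_s}/(2N)$ and $\beta/2<B_t\le\lambda_se^{-h_t}$. Hence $h_t-h_s\le\ln(4NS/\beta)$. If $d_{t,i}<\gamma^2S/4$, it follows that $m_{t,i}-m_{s,i}\le\gamma^2S/4+\ln(4NS/\beta)$. Therefore
$$
\gamma^2S^2\le\gamma^2S^2/4+S\ln(4NS/\beta)+2Ne^{-S}S^2,
$$
which is false for large $S$. □

**Theorem 1.** *Let $1-\kappa\le\gamma^2/(8N)$. For every data set in $\mathcal D(N,\gamma)$, every $\lambda_0>0$ and every $k\ge0$,*
$$
\min_{j\le k}f(x^j)\le C\big(\kappa^{k/(NR)}+\lambda_0^{-1/N}\big).\tag{4}
$$
*Moreover, if $\lambda_0\ge C$, then*
$$
\ln\lambda_\infty\ge c(\ln\lambda_0)^{1/(N-2)!}.\tag{5}
$$

*Proof.* Since $f(x^0)=\ln2$, we may assume $\lambda_0\ge2N$. Fix $t\in\mathcal T$. For $s\in\mathcal T\cap[0,t]$, put
$$
I(s)=\{i:d_{t,i}\le5S(s,t)\},
$$
and call $|I(s)|-1$ the *rank* of $s$. It lies in $\{0,\dots,N-1\}$ and is nonincreasing in $s$.

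If $s$ and $s'$ have the same rank, then $I(s)=I(s')$. Lemma 4 then gives
$$
S(s,t)\le S_*+20\gamma^{-2}S(s',t).\tag{6}
$$

We also claim that, if $s$ has rank $j$, then
$$
t-s\le C\ln^j(2+S(s,t)).\tag{7}
$$
Take $t'\in\mathcal T\cap[s,t]$. Since $|d_{t,i}-d_{t',i}|\le2S(s,t)$, every $i$ with $d_{t',i}\le3S(s,t)$ belongs to $I(s)$. One of these indices has $d_{t',i}=0$, so at most $j$ of them have $d_{t',i}>0$. By Lemma 4, the numbers $S(s',t')\ge S_*$ with $s'\in\mathcal T\cap[s,t')$ are covered by $j$ intervals $[d_{t',i}/3,\,4d_{t',i}/\gamma^2]$. So Lemma 1 applies to $\{S(0,t'):t'\in\mathcal T\cap[s,t]\}$. Consecutive elements of $\mathcal T$ differ by at most $R$, by Lemma 3. This proves (7).

*Proof of (4).* Assume $k\ge R$, the other case being trivial. Let $\epsilon=\min_{j\le k}f(x^j)<1$, and let $t$ be the largest element of $\mathcal T\cap[0,k-R]$. List the clean indices up to $t$ as $0=s_0<\dots<s_n=t$. We claim that
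$$
\lambda_0\le C\epsilon^{1-N}\lambda_t.\tag{8}
$$
This is clear if $n=0$. Otherwise, $S(s_{n-1},t)\le R\kappa^{-R}\lambda_t$. For $i<n-1$, we have $S(s_{i+1},t)\ge B_{s_{i+1}}\ge\kappa^R\lambda_{s_i}\epsilon/2$, and hence
$$
S(s_i,t)\le R\lambda_{s_i}+S(s_{i+1},t)\le C\epsilon^{-1}S(s_{i+1},t).
$$
Use this estimate at the changes of rank, of which there are at most $N-1$. Across each block of constant rank, use (6) and $S(s_i,t)>\beta/2$. Since $S(0,t)\ge\lambda_0/2$, we obtain (8).

Let $t'$ be the first clean index after $t$, so that $t'\le t+R\le k$. There are three cases.

- If some test at $s_0,\dots,s_n$ passes, then $\lambda_t\epsilon\le C$ by Lemma 2.2.
- If $t'\notin\mathcal T$, then $\lambda_{t'}\epsilon\le2N$, and again $\lambda_t\epsilon\le C$.
- Otherwise $t'>k-R$, so $n\ge t/R\ge k/R-2$. All the tests at $s_0,\dots,s_n$ fail, so $\lambda_t\le\kappa^n\lambda_0$.

By (8), the first two cases give $\epsilon\le C\lambda_0^{-1/N}$, and the third gives $\epsilon^{N-1}\le C\kappa^{k/R}$. This proves (4).

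*Proof of (5).* Take $t=\max\mathcal T$ and $\ell=\ln\lambda_t>1$. We show by induction on $j$ that every $s$ of rank $j$ satisfies $t-s\le C\ell^{j!}$. For $j=0$, this follows from (7).

Let $s$ have rank $j\ge1$, and let $s'$ be the largest index of that rank. Either $s'=t$, or the next clean index has smaller rank and is at most $s'+R$. In both cases $t-s'\le C\ell^{(j-1)!}$. Since $S(s',t)\le(t-s')\kappa^{-(t-s')}\lambda_t$, inequality (6) gives
$$
\ln(2+S(s,t))\le C\ell^{(j-1)!}.\tag{9}
$$
Now (7) completes the induction.

If $t=0$ or the index $0$ has rank $0$, then $t\le C$ and $\ln\lambda_0\le C\ell$. Otherwise, apply (9) to $s=0$ and use $S(0,t)\ge\lambda_0/2$. In all cases, $\ln\lambda_0\le C\ell^{(N-2)!}$.

The next clean index $t'$ satisfies $\lambda_{t'}\ge\kappa^R\lambda_t$, which exceeds $2N$ when $\lambda_0$ is large. As $t'\notin\mathcal T$, we must have $\lambda_{t'}f(x^{t'})\le\beta$. By Lemma 2.1, $\lambda_\infty=\lambda_{t'}$, and (5) follows. □

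## 4 Worst-case examples

### 4.1 The condition on $\kappa$ is necessary

**Theorem 2.** *There are absolute constants $\gamma_0,C_0>0$ with the following property. Let $N\ge6$, $\gamma\le\gamma_0$ and $\sigma,\kappa\in(0,1)$, with $1-\kappa\ge C_0\gamma^2/N$. Then some data set of $\mathcal D(N,\gamma)$ in $\mathbb R^5$ satisfies, for every $\lambda_0>0$,*
$$
\lambda_\infty\le C\qquad\text{and}\qquad f(x^k)\ge\frac c{k+1}\quad\text{for all }k\ge0.
$$
*Moreover, $x^k$ misclassifies a point whenever $1\le k\le c\lambda_0$.*

In the construction, three heavily repeated points push a light point $V$ far to the wrong side and then become inactive. A second light point $W$ makes the test fail repeatedly, so the step-size is used up before $V$ recovers.

**Example 1.** Fix a sufficiently small absolute constant $\varepsilon$. The constants $\gamma_0\le\varepsilon^2/6$ and $C_0$ are chosen after $\varepsilon$. In this example and in Lemma 5, the constants in $O(\cdot)$ are absolute and do not depend on $\varepsilon$. Put
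$$
\delta=1-\kappa,\qquad s=6\gamma,\qquad M=\lfloor(N-2)/4\rfloor\ge N/9,\qquad M'=N-2-3M\ge M.
$$
We distinguish two cases.

- Case I, $\delta\le\varepsilon^3$: let $g=\max\{s/\varepsilon,\sqrt{\delta/\varepsilon}\}$ and $p\in[\frac12-\varepsilon,\frac12]$.
- Case II, $\delta>\varepsilon^3$: let $g=\varepsilon$ and $p=0$.

In both cases $s\le\varepsilon g$ and $g\le\varepsilon$. Let $t\in[0,s]$ and $D=g(e_1-e_2+e_3)$. The data consist of

- one copy each of $V=s(-e_1+e_2/2)$ and $W=2se_1$;
- $M$ copies each of $A_1=D+e_4/4$, $A_2=2D+e_4/4$ and $A_3=D-e_4/2$;
- $M'$ copies of $P=\frac{2t}{M'}(e_3-e_1)+\frac{Mp}{M'}e_4+\frac34e_5$.

All norms are at most $1$. The vector $v=(1,4,4,0,1)/\sqrt{34}$ shows that the data belong to $\mathcal D(N,\gamma)$.

We first apply Step 1 of Algorithm 1 to the piecewise linear function
$$
F(X)=\sum_i\max\{0,-\langle a_i,X\rangle\}.
$$
Start from $X^1=\frac12\sum_ia_i$ with step-size $\tau_1=\kappa$, and denote the resulting sequences by $X^k$ and $\tau_k$. Call a data point *active* if its margin is negative. Each step adds $\tau_k$ times the sum of the active points. The test passes exactly when
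$$
Q_k:=F(X^{k+1})-F(X^k)+\sigma\tau_k\|\nabla F(X^k)\|^2\le0.
$$

**Lemma 5.** *One can choose $p$, $t$ and $\eta\in(0,1)$ so that at most $1/\eta$ consecutive tests pass and, for all $k\ge1$ and all $i$,*
$$
|\langle a_i,X^k\rangle|\ge\eta\tau_k,\qquad|Q_k|\ge\eta\tau_k,\qquad\langle V,X^k\rangle\le-\eta.
$$

*Proof.* Every iterate below satisfies $X_5=3M'/8$, $|X_4|\le M/2$ and $X_3-X_1\ge-s$. The margin of $P$ is then at least $9M'/32-M/4-2s^2\ge1/40$, so $P$ is never active.

*Phase 1.* We find an index $k_1$ and a number $\alpha\ge2$ such that, at $X^{k_1}$,
$$
(X_1,X_2,X_3)=\alpha g\big((1,-1,1)+O(\varepsilon)\big),\qquad X_3\ge\alpha g,\qquad|X_4|=O(\varepsilon)\alpha g^2.\tag{10}
$$
For $k\le k_1$, the iterates will have the form
$$
X^k=\tfrac12(V+W)+t(e_3-e_1)+\alpha_kD+\rho_kV+\tfrac12Mp_ke_4+\tfrac38M'e_5,
$$
where $\alpha_1=2M$, $\rho_1=0$, $p_1=p$ and $0\le\rho_k\le\alpha_k-1$. This form implies the first two relations in (10) with $\alpha=\alpha_k$. In particular, $V$ is active and $W$ has positive margin. In Case II, take $k_1=1$.

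In Case I, put $Y_k=\langle D,X^k\rangle/M=(3+O(\varepsilon))\alpha_kg^2/M$. The margins of $A_1,A_2,A_3$, divided by $M$, are
$$
Y_k+p_k/8,\qquad2Y_k+p_k/8,\qquad Y_k-p_k/4.
$$
Call a step *full* if it is of one of the following two types.

- We have $p_k>4Y_k$. Then $A_3$ and $V$ are active, $p_{k+1}=p_k-\tau_k$ and $\alpha_{k+1}=\alpha_k+M\tau_k$.
- We have $p_k<-16Y_k$. Then $A_1$, $A_2$ and $V$ are active, $p_{k+1}=p_k+\tau_k$ and $\alpha_{k+1}=\alpha_k+3M\tau_k$.

In both types $\rho_{k+1}=\rho_k+\tau_k$. For $k\le g^{-2}$, we have $\tau_k\ge1-k\delta\ge1-\varepsilon$. Since $\tau_k$ is nonincreasing, the numbers $p_k=p-\tau_1+\tau_2-\cdots$ alternate between $\frac12+O(\varepsilon)$ and $-\frac12+O(\varepsilon)$ during the initial run of full steps. Meanwhile $Y_k$ starts at $O(g^2)$ and grows by between $g^2$ and $9g^2$ per step.

Consequently, the first step that is not full has index $k<g^{-2}/4$, with $p_k<0$ and $Y_k=\frac1{32}+O(\varepsilon)$. Assume for the moment that the margin of $A_2$ there is not zero. Then only $A_1$ and $V$ are active, and $p_{k+1}=p_k+\tau_k/2=O(\varepsilon)$. So (10) holds at $k_1=k+1$, with $\alpha g^2=(\frac1{96}+O(\varepsilon))M$.

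We now remove ties. There are finitely many possible histories of active sets and test outcomes in this phase. For a fixed history, $X^k-X^1$ does not depend on $p$ or $t$. The margin of $A_2$ and the quantity $Q_k$ are then independent of $t$ and affine in $p$. Both slopes are nonzero. For $Q_k$, this is because $\partial F/\partial X_4$ differs at $X^k$ and $X^{k+1}$. Fix $p$ outside the finitely many roots. Phase 1 then has no ties, and its history is the same for every $t\in[0,s]$.

We also have
$$
s/\delta\le\alpha g/8.\tag{11}
$$
In Case I, $\alpha g\ge M/(100g)$, so it suffices that $800sg\le M\delta$. For either value of $g$, this follows from $s^2\le324M\delta/C_0$ when $C_0$ is large. In Case II, $\alpha g\ge2\varepsilon$ and $s/\delta\le6\gamma_0/\varepsilon^3$, so a small $\gamma_0$ suffices.

For $k\ge k_1$, we run the rule on the function $s|X_1|-sX_2/2$, and check afterwards that it agrees with $F$ near each iterate. A step of size $\tau$ subtracts $s\tau\operatorname{sign}X_1$ from $X_1$ and adds $s\tau/2$ to $X_2$. If $X_1$ keeps its sign, then $Q_k=-\frac54(1-\sigma)s^2\tau$ and the test passes.

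*Phase 2.* Let $j\ge1$ be the largest integer with $j\kappa<1$, and put
$$
\xi=\frac{1-j\kappa}{1+\kappa},\qquad\text{so that}\qquad0<\xi\le\frac{\min\{\kappa,1-\kappa\}}{1+\kappa}\le\frac13.
$$
The coordinate $X_1^{k_1}$ exceeds $s$ and equals a constant minus $t$. Choose $t\in[0,s\tau_{k_1})$ so that $X_1^{k_1}/(s\tau_{k_1})-\xi$ is an integer. After finitely many passing steps, $X_1=s\tau_{k_1}\xi$. During these steps, $X_2$ grows by at most $X_1^{k_1}/2$.

*Phase 3.* Suppose that the step-size is $\tau$ and $X_1=\pm s\tau\xi$. The next step gives $X_1=\mp s\tau(1-\xi)$. It increases the function by $s^2\tau(\frac34-2\xi)\ge s^2\tau/12$, so the test fails. The following $j$ steps have size $\kappa\tau$, keep the sign of $X_1$, and end at
$$
X_1=\mp s\tau(1-\xi-j\kappa)=\mp s(\kappa\tau)\xi.
$$
This cycle repeats forever. Its step-sizes add up to less than $2\tau$, so $X_2$ grows by at most $s/\delta$ in the whole phase.

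By (10) and (11), throughout Phases 2 and 3 we have $X_1\ge-s$, $X_2\le-\alpha g/4$ and $X_3\ge\alpha g$. Hence $\langle D,X\rangle\ge\alpha g^2$, and $A_1,A_2,A_3$ have margins at least $\alpha g^2/2$. The margin of $V$ is at most $s^2-s\alpha g/8<0$. Thus $F=s|X_1|-sX_2/2$ near each iterate, as required.

Finally, $|\langle W,X^k\rangle|\ge2s^2\xi\tau_k$ in these two phases. Phase 1 is finite and has no ties, so a suitable $\eta$ exists. □

*Proof of Theorem 2.* Put $\tau_0=1$, $f_0=F/N$, $\bar x^k=\lambda_0X^k/N$, $\bar\lambda_k=\lambda_0\tau_k$ and $\zeta=\eta/N^2$. By homogeneity, $(\bar x^k,\bar\lambda_k)_{k\ge1}$ is a run of the rule on $f_0$. All its margins and test quantities have modulus at least $\zeta\bar\lambda_k$. The function $f_0$ is $1$-Lipschitz, and $|f-f_0|\le\ln2$.

The values $\bar\lambda_k$ form a geometric progression with boundedly many repetitions. We can therefore choose $\Lambda>\max\{6/\zeta,\,4/(\sigma\gamma^2)\}$, independent of $\lambda_0$, such that
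$$
\sum_{k:\ \bar\lambda_k\ge\Lambda}\bar\lambda_ke^{1-\zeta\bar\lambda_k}\le1.\tag{12}
$$
Let $K\ge0$ be the first index with $\bar\lambda_K<\Lambda$. We claim that $\lambda_k=\bar\lambda_k$ and $\|x^k-\bar x^k\|\le1$ for $1\le k\le K$.

If $K\ge1$, the first test fails by Lemma 2.2, and $x^1=\bar x^1$. Suppose that the claim holds up to some $k<K$. Then
$$
\|\nabla f(x^k)-\nabla f_0(\bar x^k)\|\le e^{1-\zeta\bar\lambda_k},
$$
and likewise at the earlier indices. By (12), $\|x^{k+1}-\bar x^{k+1}\|\le1$. The test quantities of the two runs differ by at most $2(1+\ln2)+2<6<\zeta\bar\lambda_k$. So the tests agree, and the claim follows.

In particular, $\lambda_k<\Lambda$ for $k\ge K$, which bounds $\lambda_\infty$. For $1\le k\le K$, we have $\langle V,x^k\rangle\le1-\zeta\lambda_0\le-\zeta\lambda_0/2$. Each later step changes this margin by less than $\Lambda$. Hence $V$ is misclassified for $1\le k\le\zeta\lambda_0/(2\Lambda)$. This range is empty if $K=0$.

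For $k\le K$, we have $f(x^k)\ge(\ln2)/N$. By Proposition 1, $\ln f$ is $1$-Lipschitz, so for $k\ge K$,
$$
\frac1{f(x^{k+1})}\le\frac{\exp(\Lambda\min\{1,f(x^k)\})}{f(x^k)}\le\frac1{f(x^k)}+e^\Lambda.
$$
Thus $1/f(x^k)\le N/\ln2+ke^\Lambda$ for all $k$. □

### 4.2 The factorial exponent is optimal

**Theorem 3.** *Let $N\ge4$, $\gamma\le1/(5N)$ and $\sigma,\kappa\in(0,1)$. For every sufficiently large $\lambda_0$, there is a data set of $\mathcal D(N,\gamma)$ in $\mathbb R^N$, depending on $\lambda_0$, for which*
$$
\ln\lambda_\infty\le C(\ln\lambda_0)^{1/(N-2)!}.
$$

We build the orbit backwards in time, so that each failed test enlarges the step-size. An oscillation of amplitude $M$ among $j$ points can last about $(\ln M)^{j-1}$ steps. The enlarged step-size then permits a much larger oscillation among $j+1$ points, and the exponents multiply.

**Example 2.** Put $r=N-1$ and $u=(e_1+\dots+e_r)/\sqrt r$, and let
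$$
a_i=e_i-\frac u{\sqrt r}+\frac u{2r},\qquad i=1,\dots,r.
$$
Then $\sum_{i\le r}a_i=u/2$ and $\langle a_i,a_j\rangle=\delta_{ij}-\omega$, where $\omega=\frac1r-\frac1{4r^2}$. These vectors form a basis of $\mathbb R^r$, so we describe $y\in\mathbb R^r$ by its margins $z_i=\langle a_i,y\rangle$. The last point $a_N$ is chosen below. Put
$$
\theta=\frac\omega{1-\omega}<\frac1{r-1},\qquad q=\frac\theta2,\qquad H=\ln\lambda_0,\qquad Z=H^3.
$$

Consider the following process on $z\in[0,\infty)^r$, for large $H$. A *move* selects the smallest $i$ with $z_i\ge Z$, replaces $z_i$ by some $\mu\in[1,H]$, and adds $\theta(z_i-\mu)$ to every other coordinate. We say that $i$ *fires at value* $z_i$. In terms of $y$, the move subtracts $\frac{z_i-\mu}{1-\omega}a_i$.

Each other coordinate gains at least $qz_i$. A firing of an index $i\le j$ does not increase $z_1+\dots+z_j$. The total sum drops by at least a fixed positive amount per move, so the process terminates.

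**Lemma 6.** *Let $m\ge0$ be an integer and $z_j\ge Zq^{-2m}$. Whatever the choices of $\mu$, at least $\binom m{j-1}$ moves occur before $z_1,\dots,z_j$ are all below $Z$.*

*Proof.* At least one move occurs, which settles the cases $j=1$ and $m=0$. Otherwise we use induction on $m$.

The coordinate $z_j$ cannot decrease until $j$ fires. Just after that firing, $z_{j-1}\ge Zq^{1-2m}$. So at least $\binom{m-1}{j-2}$ moves follow before $z_1,\dots,z_{j-1}$ are all below $Z$. These moves involve only indices below $j$, and one of them fires $j-1$ at a value of at least $Zq^{1-2m}$. At their end, $z_j\ge Zq^{-2(m-1)}$, so at least $\binom{m-1}{j-1}$ further moves occur. Pascal's identity completes the proof. □

*Proof of Theorem 3.* Let $\ell=C_1H^{1/(N-2)!}$, where $C_1$ is fixed below. Let $n$ be the largest integer with $\kappa^n\lambda_0\ge e^\ell$. Since $\ell=o(H)$, we have $1\le n\le H/\ln(1/\kappa)$ for large $\lambda_0$. We will make the tests at iterations $0,\dots,n$ fail. This gives $\lambda_\infty\le\kappa^{n+1}\lambda_0<e^\ell$, as required.

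*The backward orbit.* Fix $\nu>0$ with $q^{-2\nu}\le\min\{e^{1/2},1/\kappa\}$. Define
$$
m_1=m_2=\lfloor\nu\ell\rfloor,\qquad P_j=\binom{m_j}{j-1},\qquad m_{j+1}=\lfloor\nu(\ell+P_j)\rfloor\quad(j\ge2).
$$
By induction, $m_j\asymp\ell^{(j-2)!}$ and $P_j\asymp\ell^{(j-1)!}$ for $2\le j\le r$ as $\ell\to\infty$, with constants independent of $C_1$. Also $m_1\le\dots\le m_r$ for large $\ell$. Choose $C_1$ so large that $P_r\ge n$.

Start the process at $z_j=Zq^{-2m_j}$, $j=1,\dots,r$. By Lemma 6, it makes at least $n$ moves. In move $p\le n$, with firing index $i$, choose $\mu\in[1,H]$ to solve
$$
\mu+(1-\omega)\frac{\lambda^{(p)}}N\psi(\mu)=z_i,\qquad\text{where }\lambda^{(p)}:=\kappa^{n+1-p}\lambda_0\ge e^\ell\kappa^{1-p}.\tag{13}
$$

To see that this is possible, let $j$ be the largest index fired in moves $1,\dots,p$. The sum $z_1+\dots+z_j$ has not increased, so $z_i\le rZq^{-2m_j}$. If $j\ge3$, Lemma 6 gives $p-1\ge P_{j-1}$. For every $j$, the definition of $m_j$ therefore yields
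$$
z_i\le rZe^{\ell/2}\kappa^{1-p}\le\frac{\lambda^{(p)}}{8N}
$$
when $\lambda_0$ is large. As $(1-\omega)\psi(1)>1/8$, the left side of (13) exceeds $z_i$ at $\mu=1$. At $\mu=H$, it is at most $H+1<Z\le z_i$. A solution exists by continuity.

Denote the state after $p$ moves by $y^{n+1-p}$. For $1\le k\le n$, the point $y^k$ has one margin $\mu_k\in[1,H]$, with index $i_k$, and its other margins are at least $qZ$. By (13),
$$
y^{k+1}=y^k+\frac{\kappa^k\lambda_0}N\psi(\mu_k)\,a_{i_k},\qquad\frac{\kappa^k\lambda_0}N\psi(\mu_k)\ge\frac Z2.\tag{14}
$$
All margins lie in $[0,rZq^{-2m_r}]$, and $m_r=O(H^{1/(r-1)})=o(H)$. Hence $\max_k\|y^k\|\le\lambda_0^{o(1)}$.

*The last data point.* Put
$$
a_N=\frac{e_N-u}2+\frac{2N}{\lambda_0}y^1,\qquad\tilde x^k=y^k+\frac{\lambda_0}{4N}e_N.
$$
For $v=(u+2e_N)/\sqrt5$, we have $\langle a_i,v\rangle=1/(2\sqrt5\,r)$ if $i\le r$, and $\langle a_N,v\rangle=1/(2\sqrt5)+o(1)$. All norms are at most $1$ for large $\lambda_0$, so the data belong to $\mathcal D(N,\gamma)$. Moreover,
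$$
x^1=\frac{\lambda_0}{2N}\sum_{i=1}^Na_i=\tilde x^1,\qquad\langle a_N,\tilde x^k\rangle\ge\frac{\lambda_0}{8N}-\|y^k\|\ge qZ.
$$

*The true orbit.* The test at iteration $0$ fails by Lemma 2.2. All margins at $\tilde x^k$ other than $\mu_k$ are at least $qZ$, so (14) gives
$$
\|\tilde x^{k+1}-\tilde x^k+\kappa^k\lambda_0\nabla f(\tilde x^k)\|\le\lambda_0e^{-qZ},\qquad1\le k\le n.
$$
For $\lambda\le\lambda_0$, the map $x\mapsto x-\lambda\nabla f(x)$ is $\lambda_0$-Lipschitz. Suppose that all tests before an iteration $k\le n$ have failed. Then $\lambda_k=\kappa^k\lambda_0$ and
$$
\|x^k-\tilde x^k\|\le k\lambda_0^ke^{-qZ}\le\exp\big(O(H^2)-qH^3\big)\le1.
$$
So $k$ is clean, and (14) gives $B_k\ge Z/(2e)>2/(\sigma\gamma^2)$. By Lemma 2.2, the test at $k$ fails too. This completes the induction. □

## 5 Applications to machine learning

Suppose that a user knows $N$, $\gamma$ and the iteration budget $k$, and tunes $\lambda_0$ optimally. The best training loss that GDA can guarantee is
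$$
E_k=\inf_{\lambda_0>0}\ \sup_{\mathcal D(N,\gamma)}\ \min_{j\le k}f(x^j).
$$

**Corollary 1.** *Let $N\ge6$ and $\gamma\le\gamma_0$.*

- *If $1-\kappa\ge C_0\gamma^2/N$, then $E_k\ge c/(k+1)$.*
- *If $1-\kappa\le\gamma^2/(8N)$, then $E_k\le C\kappa^{k/(NR)}$, and every $\lambda_0\ge\kappa^{-k/R}$ achieves this bound.*

*Proof.* Apply Theorem 2 and inequality (4). □

If $\lambda_0$ is fixed and training continues indefinitely, the relevant quantity is the asymptotic constant in the rate $O(1/k)$.

**Corollary 2.** *Let $N\ge4$, $\gamma\le1/(5N)$ and $1-\kappa\le\gamma^2/(8N)$. As $\lambda_0\to\infty$,*
$$
\sup_{\mathcal D(N,\gamma)}\ \limsup_{k\to\infty}kf(x^k)=\exp\Big(-\Theta\big((\ln\lambda_0)^{1/(N-2)!}\big)\Big).
$$

*Proof.* Combine (2), (5) and Theorem 3. □

**Remark 1.** Under the assumptions of Corollary 2, the minimum in (4) cannot be replaced by the last iterate. In Example 2, we have $f(x^n)\ge B_n/\lambda_n\ge e^{-\ell}=\lambda_0^{-o(1)}$. The right side of (4) at $k=n$ is $O(\lambda_0^{-c})$.

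**Remark 2.** By Theorem 2, no fixed $\kappa$ improves the worst-case rate for all sample sizes. This includes the value $0.75$ used in [9]. It does not contradict the experiments of [9], which concern particular data sets and include a ridge term.

## 6 Conclusion

On unregularized separable logistic regression started at the origin, a large initial step-size improves the worst-case rate of GDA precisely when $1-\kappa\lesssim\gamma^2/N$, for $N\ge6$ and small $\gamma$. In that range, the best iterate attains a linear rate once $\lambda_0$ is large enough for the iteration budget. The asymptotic constant in $O(1/k)$ improves far more slowly, with the exact exponent $1/(N-2)!$ when $\gamma\le1/(5N)$. We have not determined the numerical constant in the threshold, the exponent for larger margins, or the effect of a ridge term.
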